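\documentclass[aps,prl,twocolumn,10pt,notitlepage,nofootinbib,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}

\begin{document}

\title{\large \bf Limit Laws of Selected Values: A Short Proof under a Sharp Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Smerlak and Youssef argued that reweighting a random variable by $w^t$ drives it, as $t\to\infty$, to a universal family of distributions determined by its tail. This theorem is false as stated, and we give a short proof of a corrected version. For bounded variables with a power-law tail at the endpoint, the flipped gamma limit holds under the original hypothesis. For unbounded variables with a light or heavy tail in their sense, so does the growth law of the mean. For the latter variables, however, the log-normal limit with the predicted scale holds if and only if the tail obeys an additional regularity condition, which can fail for every tail index. The limit laws, the converse and the counterexamples come from one identity: subtracting an independent exponential variable from the logarithm of a selected value turns its density into the tilted tail function.
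\end{abstract}

\maketitle

\paragraph{\textbf{Introduction}.} In his 1894 memoir on continued fractions \cite{Stieltjes}, Stieltjes multiplied a log-normal density by a periodic function of $\ln w$ without changing its moments. In one version of his example \cite{Heyde}, $\ln W$ has density
\begin{equation}\label{stieltjes}
\big(1+\tfrac12\sin 2\pi y\big)\,\varphi(y),
\end{equation}
where $\varphi$ is the standard Gaussian density. The example has a second property, familiar from the study of size bias \cite{AGK}. For $W\geq0$ and $t>0$, define the \textit{selected value} $S_tW$ by
\begin{equation}\label{sel}
\mathbb{P}(S_tW\in dw)=\frac{w^t\,\mathbb{P}(W\in dw)}{\langle W^t\rangle}.
\end{equation}
Since $e^{ty}\varphi(y)\propto\varphi(y-t)$, the variable $\ln S_tW-t$ has the density \eqref{stieltjes} again at every integer $t$. No amount of selection makes it Gaussian.

This bears on the limit theorem which Smerlak and Youssef \cite{SY} proposed in answer to Price's call for a general theory of selection \cite{Price}. It states that $\ln S_tW$, once standardized, becomes Gaussian if $W$ has a ``light'' or ``heavy'' unbounded tail, and flipped gamma if $W$ has a ``short'' bounded one, with explicit laws for the location and scale. Example \eqref{stieltjes} has $-\ln\mathbb{P}(W>w)\sim\frac12(\ln w)^2$, which is a heavy tail in their sense. The theorem therefore cannot be proved as stated.

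In this paper we prove it in every case where its conclusion is true. The short-tail limit and all the location laws hold under the original hypotheses. The Gaussian limit and its scale law hold together under one more condition on the tail, which is also necessary. The proofs use convexity, dominated convergence and L\'evy's continuity theorem, and need no Tauberian theorem or theory of regular variation.

\paragraph{\textbf{Earlier arguments}.} The cumulants of $\ln S_tW$ are the derivatives of $\psi(t)=\ln\langle W^t\rangle$. Ref.~\cite{SY} (see also \cite{SY2}) estimates $\psi$ separately in the three classes, by Stirling's formula, Kasahara's theorem \cite{Kasahara} and Laplace's method, and then differentiates the estimates repeatedly. It is this last step that fails for \eqref{stieltjes}.

The closest rigorous work is that of Balkema, Kl\"uppelberg and Resnick on exponential families. They proved asymptotic normality for densities close to $e^{-G}$, with $G$ convex and of slowly changing curvature \cite{BKR93}. They also showed that only Gaussian and gamma limits occur \cite{BKR99}, and determined the domains of attraction \cite{BKR03}. Their setting is more general than ours, and our curvature condition and use of the Legendre transform follow theirs.\footnote{To our recollection, locally averaged conditions similar to \eqref{regular} appear in \cite{BKR03} as ``roughenings'' of Lebesgue measure. We claim no priority for the criterion itself.} Two direct treatments of the Gaussian case are available. Biret, Broniatowski and Cao \cite{BBC} obtain finer moment asymptotics than ours, through nine lemmas and under conditions on four derivatives of the exponent of the density. Asmussen \textit{et al.} \cite[Prop.~6.1]{AHLT} treat Weibull-like $\ln W$ by integration by parts, after using a smoothing result from \cite{BKR93} and passing to a tail-equivalent law with an explicit density.

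Our simplification is to use integration by parts as an exact identity between distributions, Eq.~\eqref{key} below. The identity is known: for $t=1$ it underlies the waiting-time paradox \cite{AGK}, and in general it is the generalized equilibrium transformation of \cite{PRR}. With it the limiting shape can be read off the tail function in all three classes, with no smoothing, no comparison law and no estimate of the derivatives of $\psi$.

\paragraph{\textbf{Assumptions and definitions}.} Let $T(w)=\mathbb{P}(W>w)$. We do not need $W$ to have a density. The tail classes of \cite{SY} are as follows.
\begin{itemize}
\item \textit{Positive selection}. Here $W$ is unbounded and
\begin{equation}\label{pos}
-\ln T(e^x)\sim H(x)\qquad(x\to\infty),
\end{equation}
where $H(x)=Ae^{\alpha x}$ (\textit{light tail}) or $H(x)=B\max(x,0)^\beta$ (\textit{heavy tail}), with $A,B,\alpha>0$ and $\beta>1$.\footnote{For $\beta\leq1$ the high moments of $W$ are infinite, so $S_tW$ is undefined for large $t$.}
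\item \textit{Negative selection}. Here $W\leq w_+<\infty$ has a \textit{short tail}: for some $C,\gamma>0$,
\begin{equation}\label{neg}
T(w)\sim C(w_+-w)^\gamma\qquad(w\uparrow w_+).
\end{equation}
\end{itemize}
In each case $\psi$ is finite and smooth on $t>0$. The mean and variance of $\ln S_tW$ are $\mu_t=\psi'(t)$ and $\sigma_t^2=\psi''(t)>0$. As in \cite{SY} we standardize by these exact values,
\[
X_t=(\ln S_tW-\mu_t)/\sigma_t .
\]
We write $\Rightarrow$ for convergence in distribution \textit{together with all moments}, hence all cumulants. The symbol $\Gamma_\gamma$ denotes a variable with density proportional to $r^{\gamma-1}e^{-r}$ on $r>0$.

For positive selection, put $s(x)=H''(x)^{-1/2}$ for $x>0$. Define $m_t$ by $H'(m_t)=t$, and let $s_t=s(m_t)$ for large $t$. These are the location and scale predicted in \cite{SY}:
\begin{align*}
m_t&=\frac1\alpha\ln\frac{t}{\alpha A}, & s_t^2&=\frac1{\alpha t} &&\text{(light)},\\
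m_t&=\Big(\frac{t}{\beta B}\Big)^{\frac1{\beta-1}}, & s_t^2&=\frac{m_t}{(\beta-1)t} &&\text{(heavy)}.
\end{align*}
Since $s(x)$ is a multiple of $e^{-\alpha x/2}$ or of $x^{1-\beta/2}$, three facts are immediate as $x\to\infty$.
\begin{itemize}
\item[(F1)] $s'(x)\to0$, $s(x)/x\to0$, and $H's$ is a constant multiple of $\sqrt H$, so it tends to infinity.
\item[(F2)] Replacing $x$ by $x+zs(x)$ multiplies $H'$ and $s$ by $1+o(1)$, uniformly for bounded $z$.
\item[(F3)] If $H'(x)\sim t$, then $s(x)\sim s_t$, and $x$ and $1/s(x)$ grow at most polynomially in $t$.
\end{itemize}

Finally, we call a light or heavy tail \textit{regular} if for large $y$ we can write $T(e^y)=L(y)e^{-G(y)}$, where $G$ is of class $C^2$ and, as $x\to\infty$,
\begin{equation}\label{regular}
G''(x)\sim H''(x),\quad \int_a^bL\big(x+zs(x)\big)\,dz\to b-a
\end{equation}
for all $a<b$. In words, \eqref{pos} may be differentiated twice once a factor with local average $1$ is removed. The simplest case is $L\to1$. It includes all tails asymptotic to
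\[
c\,w^{a}e^{-Aw^\alpha+bw^{\rho}}\ \ (\rho<\alpha)
\quad\text{or}\quad
c\,w^a(\ln w)^b e^{-B(\ln w)^\beta},
\]
in particular those of the normal, gamma, Weibull and log-normal laws.

\paragraph{\textbf{Limiting distributions}.} We can now state the result. All limits are taken as $t\to\infty$.

\begin{theorem}
\textup{(i)} If $W$ has a regular light or heavy tail, then $\sigma_t\sim s_t$ and $X_t\Rightarrow\mathcal N(0,1)$.

\textup{(ii)} For every light tail, $\mu_t=m_t+o(1)$ and $\langle S_tW\rangle\sim(t/\alpha A)^{1/\alpha}$. For every heavy tail, $\mu_t\sim\ln\langle S_tW\rangle\sim m_t$.

\textup{(iii)} For every short tail, $\mu_t=\ln w_+-\gamma/t+o(1/t)$, $\sigma_t\sim\sqrt\gamma/t$ and $X_t\Rightarrow(\gamma-\Gamma_\gamma)/\sqrt\gamma$.

\textup{(iv)} If $W$ has a light or heavy tail, $\sigma_t\sim s_t$, and $X_t$ tends to $\mathcal N(0,1)$ in distribution, then the tail is regular.

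\textup{(v)} For each $H$ as above, some $W$ with a smooth density satisfies \eqref{pos}, while $\sigma_t\not\sim s_t$ and $X_t$ tends in distribution to neither a Gaussian nor a flipped gamma law.
\end{theorem}

Parts (i)--(iii) are the corrected theorem of \cite{SY}, and parts (iv) and (v) show that the correction is forced. The universal family $\Pi(\mu,\sigma;\gamma)$ of \cite{SY} consists of the laws of $e^{\mu+\sigma X}$, where $X$ is the limit in (iii), or in (i) if $\gamma=\infty$. These limits are continuous, so in cases (i) and (iii) the distribution functions of $S_tW$ and $\Pi(\mu_t,\sigma_t;\gamma)$ differ by $o(1)$ uniformly.\footnote{In case (i), $\sigma_t\to0$ for light tails and for $\beta>2$. Then $(e^{-\mu_t}S_tW-1)/\sigma_t=(e^{\sigma_tX_t}-1)/\sigma_t$ also tends to $\mathcal N(0,1)$ in distribution. This gives the Gaussian forms (9) and (12) of \cite{SY}, whose widths must be read as relative widths.}

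The proof starts from the following observation. Let $E$ be a unit-mean exponential variable independent of $S_tW$, and set
\[
Z_t=\ln S_tW-E/t .
\]
Given $S_tW=w$, the density of $Z_t$ at $y$ is $te^{ty}w^{-t}$ if $w>e^y$ and zero otherwise. The factor $w^{-t}$ cancels the weight in \eqref{sel}, so
\begin{equation}\label{key}
\mathbb P(Z_t\in dy)=t\,e^{ty-\psi(t)}\,T(e^y)\,dy .
\end{equation}

\paragraph{Positive selection (shape and scale).} To prove (i), use (F1) and \eqref{regular} to fix $x_0$ such that, for $y\geq x_0$,
\begin{equation}\label{x0}
G''(y)>0,\quad |s'(y)|\leq1,\quad \int_y^{y+s(y)}L\leq2s(y).
\end{equation}
Integrating $G''\sim H''$ gives $G'\sim H'$. For large $t$ we can thus define $x>x_0$ by $G'(x)=t$. Put $\ell=s(x)$. Then $x\to\infty$ and $H'(x)\sim t$, so $\ell\sim s_t$ by (F3) and $t\ell\to\infty$ by (F1).

The event $Z_t<x_0$ can be ignored. Indeed $e^{\psi(t)}\geq e^{t(x_0+1)}T(e^{x_0+1})$, so the density \eqref{key} is $O(e^{-t})\,te^{t(y-x_0)}$ there. By (F3), this event contributes $o(1)$ to the mass and to each moment of $(Z_t-x)/\ell$.

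The remaining range of this variable is $z\geq z_0$, where $z_0=(x_0-x)/\ell\to-\infty$. There, by \eqref{key}, its density is proportional to $e^{-D(z)}L(x+z\ell)$, with
\[
D(z)=G(x+z\ell)-G(x)-t\ell z .
\]
The function $D$ is convex, $D(0)=D'(0)=0$, and $D''\to1$ locally uniformly by (F2). Hence $D(z)\to z^2/2$ locally uniformly. In particular $D(\pm1)\geq1/3$ for large $t$, and convexity gives
\begin{equation}\label{dom}
D(z)\geq|z|/3\qquad(|z|\geq1,\ z\geq z_0).
\end{equation}
We claim that for every continuous $f$ of polynomial growth
\begin{equation}\label{conv}
\int_{z_0}^\infty f(z)e^{-D(z)}L(x+z\ell)\,dz\to\int f(z)e^{-z^2/2}dz .
\end{equation}
If $L\to1$, this is dominated convergence.

For general $L$, condition \eqref{regular} says that $L(x+z\ell)\,dz$ tends weakly to $dz$ on each interval $[-N,N]$, so only the range $|z|>N$ needs a bound. Let $J\subset[x_0,\infty)$ be a compact interval containing $x$. Starting from its left end, cover it by consecutive steps $[y,y+s(y)]$ with $y\in J$. By \eqref{x0} their total length is at most $|J|+\max_Js\leq2|J|+\ell$, and so $\int_JL\leq4|J|+2\ell$. The measure $L(x+z\ell)\,dz$ on $z\geq z_0$ therefore gives mass at most $10n$ to $[-n,n]$ for $n\geq1$. If $|f(z)|\leq|z|^k$ for $|z|>N$, then by \eqref{dom} this range contributes at most $\sum_{n>N}10\,n^{k+1}e^{-(n-1)/3}$. The bound is independent of $t$ and vanishes as $N\to\infty$, which proves \eqref{conv}.

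Dividing \eqref{conv} by its case $f=1$ gives $(Z_t-x)/\ell\Rightarrow\mathcal N(0,1)$. Since $t\ell\to\infty$, adding back $E/(t\ell)$ changes neither the limit nor its moments:
\begin{equation}\label{gauss}
(\ln S_tW-x)/\ell\Rightarrow\mathcal N(0,1).
\end{equation}
The first two moments give $\mu_t=x+o(\ell)$ and $\sigma_t\sim\ell\sim s_t$, and (i) follows.

\paragraph{Positive selection (location).} Part (ii) assumes only \eqref{pos}. It is an estimate of Kasahara's type \cite{Kasahara}, which we prove directly. Consider the convex function $I(x)=\sup_{t>0}\,(tx-\psi(t))$. Since $W$ is unbounded, $\psi(t)/t\to\infty$ and $\mu_t$ increases to infinity. Every large $x$ thus equals $\mu_t$ for a unique $t$, and then
\begin{equation}\label{legendre}
I(x)=tx-\psi(t),\quad I'(x)=t,\quad I''(x)=\sigma_t^{-2}.
\end{equation}

Markov's inequality gives $I(x)\leq-\ln T(e^x)\sim H(x)$. For a lower bound fix $0<c<1$, so that $K=\langle e^{cH(\ln W)}\rangle$ is finite by \eqref{pos}. With $\tau=cH'(x)$, convexity of $H$ gives $\tau y\leq\tau x-cH(x)+cH(y)$ for all $y$. Put $y=\ln W$, exponentiate and average to get
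\[
I(x)\geq\tau x-\psi(\tau)\geq cH(x)-\ln K .
\]
Hence $I\sim H$. Now take a small $\delta\neq0$, and let $h=\delta$ for light tails and $h=\delta x$ for heavy tails. As $x\to\infty$,
\[
\frac{I(x+h)-I(x)}{hH'(x)}\to\frac{e^{\alpha\delta}-1}{\alpha\delta}
\quad\text{or}\quad\frac{(1+\delta)^\beta-1}{\beta\delta}.
\]
By convexity the left side bounds $I'(x)/H'(x)$ from above if $\delta>0$ and from below if $\delta<0$. Letting $\delta\to0$ gives $I'\sim H'$, that is,
\begin{equation}\label{speed}
H'(\mu_t)\sim t .
\end{equation}
Solving for $\mu_t$ gives both location laws. The laws for the mean follow because $\ln\langle S_tW\rangle=\psi(t+1)-\psi(t)$ lies between $\mu_t$ and $\mu_{t+1}$.

\paragraph{Negative selection.} By \eqref{key}, the variable
\[
t(\ln w_+-Z_t)=t\ln(w_+/S_tW)+E
\]
has a density on $r>0$ proportional to $r^\gamma e^{-r}g(r/t)$, where $g(v)=v^{-\gamma}T(w_+e^{-v})$. By \eqref{neg}, $g$ is bounded and has a positive limit at $0$. Dominated convergence gives
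\[
t\ln(w_+/S_tW)+E\Rightarrow\Gamma_{\gamma+1}.
\]
To remove the independent term $E$, divide the characteristic functions by $(1-i\xi)^{-1}$ and subtract $(k-1)!$ from the $k$th cumulants. This leaves
\begin{equation}\label{gamma}
t\ln(w_+/S_tW)\Rightarrow\Gamma_\gamma ,
\end{equation}
which is (iii), since $\Gamma_\gamma$ has mean and variance $\gamma$.

\paragraph{\textbf{Sharpness and oscillating tails}.} It remains to prove (iv) and (v), which also follow from \eqref{key}.

\paragraph{Necessity of regularity.} Assume the hypotheses of (iv), and now let $x=\mu_t$ and $\ell=s(x)$. By \eqref{speed} and (F3), $\ell\sim s_t\sim\sigma_t$, so \eqref{legendre} gives $I''\sim H''$. Define
\[
G=I+\ln\big(\sqrt{2\pi}\,H's\big),\qquad L(y)=e^{G(y)}T(e^y).
\]
By (F1) the added term is $\frac12\ln H$ plus a constant. Its second derivative is $0$ or $-\beta/(2x^2)$, so $G''\sim H''$. Let $q_t$ be the density of $(Z_t-x)/\ell$. At $y=x+z\ell$, Eqs.~\eqref{key} and \eqref{legendre} give
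\begin{align*}
L(y)&=\sqrt{2\pi}\;\frac{H'(y)s(y)}{t\ell}\;e^{I(y)-I(x)-t(y-x)}\,q_t(z)\\
&=(1+o(1))\,q_t(z)/\varphi(z).
\end{align*}
The second line holds uniformly for bounded $z$, by (F2), \eqref{speed} and Taylor's formula. Since $\ell\sim\sigma_t$ and $t\ell\to\infty$, the hypothesis on $X_t$ implies that $q_t(z)\,dz$ tends weakly to $\varphi(z)\,dz$. Integrating over $[a,b]$ gives \eqref{regular}, because $x=\mu_t$ runs through all large values. This proves (iv).

\paragraph{Counterexamples for every index.} We imitate \eqref{stieltjes} with a period matched to the scale $s$. Let $u$ be a primitive of $1/s$, so that $u\to\infty$ by (F1), and for large $y$ set
\begin{equation}\label{osc}
T(e^y)=\big(1+\tfrac12\sin u(y)\big)\,e^{-H(y)}.
\end{equation}
The logarithmic derivative in $y$ is at most $1/s-H'$, which is eventually negative by (F1). Hence \eqref{osc} extends to the tail function of a variable with a smooth density, and it satisfies \eqref{pos} with a bounded error. For $A=\alpha=1$ one can take $T(w)=(1+\frac12\sin(2\sqrt w))e^{-w}$ for large $w$.

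Repeat the proof of (i) with $G=H$, $x=m_t$ and the bounded factor $L=1+\frac12\sin u$. Let $t\to\infty$ through the values for which $u(m_t)\in2\pi\mathbb Z$. By (F2), $L(x+z\ell)\to1+\frac12\sin z$. Dominated convergence then gives \eqref{gauss} with the limiting density $(1+\frac12\sin z)\varphi(z)$ in place of $\varphi$. This law is not Gaussian, and it is not a flipped gamma law because its support is the whole line. Its mean is $1/(2\sqrt e)$ and its second moment is $1$, so $\sigma_t^2/s_t^2\to1-1/(4e)$ along the sequence. This proves (v) and completes the proof of the theorem.

\paragraph{Convergence rates.} Ref.~\cite{SY} also asserts power-law decay of the relative entropy between $S_tW$ and $\Pi(\mu_t,\sigma_t;\gamma)$. We prove no rates, and under the hypotheses given there this entropy need not even tend to zero. If it did, the $L^1$ distance between the two densities would vanish by Pinsker's inequality. For positive selection this is excluded by (v).

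For negative selection, let $-\ln W$ have density proportional to $v^3e^{-v^2}(1+\frac12\sin v^{-2})$ on $v>0$. Integration by parts gives $T(e^{-v})=Cv^4(1+O(v^2))$, so
\[
\frac{T(w)}{C(1-w)^4}-1\sim2(1-w)\qquad(w\uparrow1).
\]
This is the second-order hypothesis of \cite{SY}, with $\gamma=4$ and $q=1$. The density of $-t\ln S_tW$ is proportional to
\[
r^3e^{-r-r^2/t^2}\big(1+\tfrac12\sin(t^2/r^2)\big).
\]
As $t\to\infty$ the sine averages to $0$ and its modulus to $2/\pi$, so the $L^1$ distance from the density of $\Gamma_4$ tends to $1/\pi$. In the same coordinate, the density of $\Pi(\mu_t,\sigma_t;4)$ tends to that of $\Gamma_4$ in $L^1$, by (iii). The relative entropy therefore stays bounded away from zero.

\paragraph{\textbf{Conclusion}.} Up to an exponential shift of mean $1/t$, the logarithm of a selected value has the tilted tail function of $W$ as its density. For short tails the shift is as large as the fluctuations, and it raises the shape parameter of the gamma limit by one. For regular light and heavy tails it is negligible, and the Gaussian appears as the quadratic approximation to a convex exponent. In these two unbounded classes the thickness of the tail always fixes the speed of selection. Whether the selected values also take the predicted shape and scale is decided by the finer condition \eqref{regular}.

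\begin{thebibliography}{99}

\bibitem{Stieltjes} T.~J. Stieltjes, \textit{Recherches sur les fractions continues}, Ann. Fac. Sci. Toulouse \textbf{8}, J1 (1894).

\bibitem{Heyde} C.~C. Heyde, \textit{On a property of the lognormal distribution}, J. Roy. Statist. Soc. B \textbf{25}, 392 (1963).

\bibitem{AGK} R.~Arratia, L.~Goldstein, and F.~Kochman, \textit{Size bias for one and all}, Probab. Surveys \textbf{16}, 1 (2019).

\bibitem{SY} M.~Smerlak and A.~Youssef, \textit{Universal statistics of selected values}, arXiv:1612.00843 (2016).

\bibitem{Price} G.~R. Price, \textit{The nature of selection}, J. Theor. Biol. \textbf{175}, 389 (1995).

\bibitem{SY2} M.~Smerlak and A.~Youssef, \textit{Limiting fitness distributions in evolutionary dynamics}, arXiv:1511.00296 (2015).

\bibitem{Kasahara} Y.~Kasahara, \textit{Tauberian theorems of exponential type}, J. Math. Kyoto Univ. \textbf{18}, 209 (1978).

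\bibitem{BKR93} A.~A. Balkema, C.~Kl\"uppelberg, and S.~I. Resnick, \textit{Densities with Gaussian tails}, Proc. London Math. Soc. (3) \textbf{66}, 568 (1993).

\bibitem{BKR99} A.~A. Balkema, C.~Kl\"uppelberg, and S.~I. Resnick, \textit{Limit laws for exponential families}, Bernoulli \textbf{5}, 951 (1999).

\bibitem{BKR03} A.~A. Balkema, C.~Kl\"uppelberg, and S.~I. Resnick, \textit{Domains of attraction for exponential families}, Stochastic Process. Appl. \textbf{107}, 83 (2003).

\bibitem{BBC} M.~Biret, M.~Broniatowski, and Z.~Cao, \textit{A sharp Abelian theorem for the Laplace transform}, arXiv:1309.6267 (2013).

\bibitem{AHLT} S.~Asmussen, E.~Hashorva, P.~J. Laub, and T.~Taimre, \textit{Tail asymptotics of light-tailed Weibull-like sums}, arXiv:1712.04070 (2017).

\bibitem{PRR} E.~A. Pek\"oz, A.~R\"ollin, and N.~Ross, \textit{Generalized gamma approximation with rates for urns, walks and trees}, Ann. Probab. \textbf{44}, 1776 (2016).

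\end{thebibliography}

\end{document}
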